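\documentclass{article}

\usepackage[]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sX}{\mathsf{X}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newenvironment{goal}[1]{\par\medskip\noindent\textbf{#1}\ }{\par\medskip}

\title{Parametric Inversion of Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
At each node, a recognition network (encoder) computes a fixed number of parameters of a distribution. We determine when a bounded number of such parameters is enough to represent the posterior of a generative network (decoder) exactly. Both the continuous encoder maps and the variational families may be arbitrary. The generative networks are built from a positive kernel on $\bR^d$ or on a connected manifold, which is identifiable, piecewise smooth and satisfies a mild moment condition. We prove that all trees built from this kernel can be inverted with a bounded number of parameters per node if and only if the kernel is \emph{linear Gaussian} after a change of coordinates. Once hidden layers are allowed, the exponential families of the Koopman--Pitman--Darmois theorem thus reduce to the Gaussian family. We also derive the form of every further kernel, with any number of parents, that can be used alongside the first.
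\end{abstract}

\section{Introduction}

Latent variable models explain data through unobserved causes, and using such a model requires the posterior distribution of these causes. Helmholtz machines \citep{dayan1995} and variational autoencoders \citep{kingma2013} leave this computation to a second Bayesian network, the recognition network. It can fail to be exact for two reasons: its graph may lack edges, or its conditional distributions may be too restricted. \citet{webb2018} and \citet{oostrum2022} describe graphs that avoid the first problem. The latter authors also ask which of their results survive when the kernels are restricted. They show that for Gaussian kernels with a nonlinear mean their sufficient conditions fail on a single edge, because the posterior is not Gaussian. One may hope to repair this with a richer variational family, or with a better choice of generative kernel. In this paper we determine when such a repair exists.

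We keep only one feature of the encoders used in practice: a node passes the values of its parents through a continuous map with at most $D$ outputs, and these outputs determine its distribution. Theorem \ref{thm:main} states that, for a regular generative kernel, some $D$ suffices for all trees precisely when the kernel is linear Gaussian in suitable coordinates. Equivalently, these are the only regular kernels for which belief propagation \citep{pearl1988} produces beliefs of bounded dimension. The kernel need not be reversible or have additive noise, and the encoder need not resemble the decoder. Theorem \ref{thm:graph} shows that, if mixtures of the kernel are identifiable, a free choice of recognition graph does not help. Theorem \ref{thm:class} treats arbitrary DAGs built from several kernels.

For a single latent node the question is classical. Independent observations have a sufficient statistic of bounded dimension only in exponential families \citep{darmois1935,koopman1936,pitman1936,dynkin1951,bnp1968}; see \citet{orbanz2009} for a Bayesian formulation. Using a theorem of \citet{arnold1991}, \citet{shekhovtsov2022} describe the autoencoders with one latent layer whose exponential family encoder and decoder are consistent. \citet{sokoloski2024} characterises the models of this kind whose prior is conjugate. All these results admit many non-Gaussian solutions.

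For chains the question is that of finite-dimensional filters. Here exponential form is necessary \citep{sawitzki1981,ferrante1990} and particular models have been ruled out \citep{hazewinkel1983}, but non-Gaussian solutions exist \citep{benes1981,runggaldier2001}. Trees combine replication with depth, and our proof uses both.

The first step of the proof follows the classical approach through the span of the log-likelihood ratios \citep{dynkin1951}. It gives coordinates in which all posterior cumulants are affine functions of the root state, as for affine processes \citep{duffie2003}; for the rigidity of such processes on bounded state spaces see \citet{kruhner2018}. We then study the convex hull of the state space in these coordinates. Directions of translation invariance split off as a Gaussian factor, by an argument related to that of \citet{ferguson1962}. The main step is to show that nothing else remains. For this we replace an observed node by a hidden node with many observed children and examine the first correction to the likelihood.

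\subsection{Example}

Let every node be a positive number that is exponentially distributed, with its parent as rate: $k(t|s)=se^{-st}$. If a root with prior $p$ has observed children $x_1,\dots,x_n$, its posterior is proportional to
\[
p(s)\,s^n e^{-s(x_1+\dots+x_n)}.
\]
An encoder with one output is exact, however large $n$ is. Now insert a hidden node on each edge. Since $\int_0^\infty se^{-st}\,te^{-tx}\,dt=s/(s+x)^2$, the posterior becomes proportional to
\[
p(s)\,s^n\prod_{i=1}^n (s+x_i)^{-2}.
\]
This function determines the observations up to order, so a continuous encoder needs $n$ outputs. For a linear Gaussian kernel one output suffices in both networks. Our result says that every regular kernel other than the linear Gaussian ones needs arbitrarily many outputs on suitable trees.

\section{Notation}

\subsection{Graph theory}

All graphs are finite directed acyclic graphs (DAGs). Nodes without parents are \emph{roots} and nodes without children are \emph{leaves}. In a generative graph $G$ the leaves are observed and the other nodes are latent. A \emph{tree} has a single root $o$, and each other node has one parent. To \emph{glue} graphs with distinguished roots is to take their disjoint union and identify these roots.

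A \emph{recognition graph} for $G$ is a DAG $G'$ on the same nodes in which the leaves of $G$ are roots. It is an \emph{inversion} of $G$ if the posterior of every distribution that factorises over $G$ factorises over $G'$. This is the notion studied by \citet{oostrum2022}. Every ordering of the latent nodes gives a \emph{complete} inversion, in which the parents of a latent node are all leaves and all earlier latent nodes.

\subsection{Probability on graphs}

Each node $u$ carries a variable $X_u$ in a connected Riemannian manifold $\sX$ of dimension $d\ge1$, for instance $\bR^d$. Densities refer to the volume measure. A \emph{kernel} with $n\ge 0$ parents is a continuous, strictly positive function $k(t|s_1,\dots,s_n)$ that is a probability density in $t$. By Scheff\'e's lemma it depends continuously on the parents in $L^1$. A \emph{network} is a DAG with a kernel at each node.

A kernel $k$ has \emph{width at most $D$} if there is a continuous map $\omega\colon\sX^n\to\bR^D$ such that $k(\cdot|x)$ depends on $x\in\sX^n$ only through $\omega(x)$. This covers a neural network of any size whose $D$ outputs parametrise an exponential family, a mixture or a flow.

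A kernel $k(t|s)$ with one parent is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] If $k(\cdot|s_n)\to k(\cdot|s)$ in $L^1$, then $s_n\to s$.
\item[(R2)] For all $s,s'$ there is an $\varepsilon>0$ with $\int k(t|s)^{1+\varepsilon}k(t|s')^{-\varepsilon}\,dt<\infty$.
\item[(R3)] Each of the functions $k(t|\cdot)$ and $k(\cdot|s)$ is locally Lipschitz, and is $C^2$ on an open set whose complement has measure zero.
\end{itemize}
The kernel of the example is regular. So is $\cN(f(s),\Sigma(s))$ when $(f,\Sigma)$ is a locally Lipschitz, piecewise $C^2$ topological embedding.

We call $k$ \emph{linear Gaussian in the coordinates $\gamma$} if $\gamma$ is a homeomorphism from $\sX$ onto an open subset of $\bR^d$ and, for $t\sim k(\cdot|s)$,
\begin{equation}\label{eq:gauss}
\gamma(t)\sim\cN\big(A\gamma(s)+c,\ \Sigma\big),
\end{equation}
with $A$ invertible and $\Sigma$ positive definite. The complement of $\gamma(\sX)$ then has measure zero.

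\section{Problem statement}

Fix a kernel $p$ without parents and a kernel $k$ with one parent. Every tree becomes a network by using $p$ at the root and $k$ elsewhere. In the two goals below, trees have at least two nodes.

\begin{goal}{Goal I}
Find $D$ such that, for every tree $G$ and every inversion $G'$ of $G$, the posterior factorises over $G'$ with kernels of width at most $D$.
\end{goal}

The second goal asks only for the belief at the root.

\begin{goal}{Goal II}
Find $D$ such that, for every tree, the conditional density of the root given the leaves has a version that is a kernel of width at most $D$.
\end{goal}

The encoder maps and the variational families may be chosen anew for each tree. Only $D$ is fixed.

\section{Preliminaries}

\begin{lemma}\label{lem:space}
Let $V$ be a finite-dimensional space of functions on $\sX$.
\begin{itemize}
\item[(a)] $V$ is closed under pointwise limits, and pointwise convergence in $V$ implies convergence of coefficients.
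\item[(b)] Let $f(s;\theta)$ be analytic in $\theta$ on a connected open set. If $f(\cdot;\theta)\in V$ on a non-empty open subset, then $f(\cdot;\theta)\in V$ for all $\theta$.
\item[(c)] Let $(\bE_s)_{s\in\sX}$ be expectations on a common measurable space. Let $F,Y>0$ be bounded and let $ZF$ be bounded. If $s\mapsto \bE_s[ZFY^j]/\bE_s[FY^j]$ lies in $V$ for all large integers $j$, then it does so for $j=0$.
\end{itemize}
\end{lemma}

\begin{proof}
There are points $s_i$ and a basis $g_i$ of $V$ such that
\begin{equation}\label{eq:interp}
f\in V\iff f=\sum_i f(s_i)\,g_i .
\end{equation}
This gives (a) and (b). For (c), note that \eqref{eq:interp} is a family of relations $\sum_i c_if(s_i')=0$, each involving finitely many points. Fix one, and take independent copies $(Z_i,F_i,Y_i)$ with the laws belonging to the $s_i'$. Clearing denominators turns the relation into
\[
\bE\Big[\Big(\sum_i c_iZ_i\Big)\prod_iF_i\,\Big(\prod_iY_i\Big)^j\Big]=0 .
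\]
The left side is the $j$th moment of a finite signed measure on a bounded interval $(0,c]$. If all large moments vanish, the measure vanishes by the Weierstrass theorem.
\end{proof}

\begin{lemma}[{\citealp[Chapters 7--9]{bn1978}}]\label{lem:exp}
Let $b$ be a random vector in $\bR^q$ that is not concentrated on an affine hyperplane. Let $\psi(\eta)=\log\bE e^{\eta\cdot b}$, and let $\Theta$ be the interior of the convex hull of the support of $b$. Then $\vartheta\mapsto\sup_\eta(\vartheta\cdot\eta-\psi(\eta))$ is locally bounded on $\Theta$. On the interior of $\{\psi<\infty\}$ the function $\psi$ is analytic, $\nabla^2\psi$ is positive definite and $\nabla\psi\in\Theta$.
\end{lemma}

\begin{lemma}[Laplace's method]\label{lem:laplace}
Let $\pi$ be positive, continuous and integrable on $\sX$. Let $J\ge0$ be continuous, with $J(t_0)=0$, and bounded away from zero outside each neighbourhood of $t_0$. Suppose that $J$ is $C^2$ near $t_0$, with positive definite Hessian $H$ at $t_0$. Let $\pi_m$ be the probability measure with density proportional to $\pi e^{-mJ}$, and let $\pi_m^U$ be $\pi_m$ conditioned on a small compact coordinate ball $U$ around $t_0$. If $f,g$ are $C^1$ on $U$ and $(1+|f|)(1+e^g)\pi$ is integrable, then, with gradients taken at $t_0$,
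\begin{align}
\log\pi_m(e^g)&=\pi_m^U(g)+\tfrac1{2m}\,\nabla g^\top H^{-1}\nabla g+o(1/m),\label{eq:L1}\\
\pi_m(fe^g)/\pi_m(e^g)-\pi_m(f)&=\tfrac1m\,\nabla f^\top H^{-1}\nabla g+o(1/m).\label{eq:L2}
\end{align}
\end{lemma}

\begin{proof}
Replacing $\pi_m$ by $\pi_m^U$ changes the left sides by an exponentially small amount. Under $\pi_m^U$, dominated convergence shows that $\sqrt m\,(t-t_0)$ tends to $\cN(0,H^{-1})$ together with all moments. The left side of \eqref{eq:L1} is then $\pi_m^U(g)+\frac12\operatorname{Var}(g)+O(m^{-3/2})$, and that of \eqref{eq:L2} is $\operatorname{Cov}(f,e^g)/\pi_m^U(e^g)$. Linearising $f$ and $g$ at $t_0$ gives the result.
\end{proof}

\section{Results}

\subsection{Equivalence of the two goals}

\begin{theorem}\label{thm:main}
Let $k$ be regular. Then the following are equivalent:
\begin{itemize}
\item[(i)] Goal I can be achieved,
\item[(ii)] Goal II can be achieved,
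\item[(iii)] $k$ is linear Gaussian in some coordinates.
\end{itemize}
In that case one can take $D=2d$ in Goal I and $D=d$ in Goal II.
\end{theorem}

The substantial implication is $(ii)\Rightarrow(iii)$. It rests on three propositions. The first produces finite-dimensional coordinates, the second splits off a Gaussian factor, and the third shows that the remaining factor is trivial. We deduce the theorem at the end of Section \ref{sec:convex}.

\subsection{Conditions in terms of likelihoods}\label{sec:lik}

An \emph{experiment} $E$ is a network with a distinguished root $o$, which has prior $p$, and a set $O$ of other nodes that contains all leaves. We write $p_E(x|s)$ for the density of $X_O$ given $X_o=s$. Gluing experiments multiplies these densities.

\begin{proposition}\label{prop:kpd}
Consider a family of experiments that is closed under gluing. Suppose that in each of them the conditional density of $X_o$ given $X_O$ has a version $k_E$ of width at most $D$. Then the space $V$ spanned by the constants and all functions $\log k_E(\cdot|x)-\log k_E(\cdot|x')$ has dimension at most $D+1$.
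\end{proposition}

\begin{proof}
Otherwise there are experiments $E_0,\dots,E_D$ and paths of observations $x_j\colon[0,1]\to\sX^{O_j}$ such that the functions
\[
f_j=\log k_{E_j}(\cdot|x_j(1))-\log k_{E_j}(\cdot|x_j(0))
\]
are linearly independent modulo constants. Extend each path to $\bR$ by its end values. Choose a linear map $\Lambda$ into $\bR^{D+1}$, built from finitely many point evaluations, that annihilates constants and sends $f_0,\dots,f_D$ to the standard basis.

Glue $2n$ copies of each $E_j$, numbered $i=-n,\dots,n-1$, to an experiment $E$. For $y\in[-n,n]^{D+1}$ let $x(y)$ assign the observation $x_j(y_j-i)$ to the $i$th copy of $E_j$. As a function of $s$, the ratio $k_E/p$ is proportional to the product of the ratios $k_{E_j}/p$ over all copies. This holds almost everywhere by Bayes' rule, and hence everywhere by continuity. For each $j$, at most one copy is not at an end of its path. Therefore
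\[
\Lambda\big(\log k_E(\cdot|x(y))\big)=y+c_n+O(1),
\]
where $c_n$ does not depend on $y$ and the error is bounded uniformly in $n$ and $y$. For large $n$, antipodal points of the sphere $|y|=n$ thus have different posteriors. By the Borsuk--Ulam theorem, the continuous map $y\mapsto\omega(x(y))\in\bR^D$ agrees at some pair of antipodal points. This is a contradiction.
\end{proof}

Suppose that $p_E$ is jointly continuous for $x$ in some open set. Then Bayes' rule and continuity give, for $x,x'$ in this set,
\begin{equation}\label{eq:inV}
\log p_E(x|\cdot)-\log p_E(x'|\cdot)\in V.
\end{equation}

Until the proof of Theorem \ref{thm:main} we assume that $k$ is regular and that Goal II can be achieved. We let $V$ be the space obtained from the family of all trees.

\subsubsection*{Exponential form}

Fix $s_*\in\sX$ and put $h=k(\cdot|s_*)$. Applying \eqref{eq:inV} to a single edge gives
\begin{equation}\label{eq:expform}
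k(t|s)=h(t)\exp\big(a(s)\cdot b(t)-\phi(s)\big),\qquad \phi=\psi\circ a,\qquad \psi(\eta)=\log\int e^{\eta\cdot b}h,
\end{equation}
with $a,b\colon\sX\to\bR^q$ and $a(s_*)=0$. We take $q$ minimal. Then neither $a(\sX)$ nor $b(\sX)$ lies in an affine hyperplane. Up to constants, the components of $a$ are linear combinations of finitely many functions $\log k(t|\cdot)$, and those of $b$ of finitely many functions $\log k(\cdot|s)$. We let $\Theta$ be as in Lemma \ref{lem:exp}.

By (R2), $\psi$ is finite at $a(s)\pm\varepsilon(a(s)-a(s'))$ for small $\varepsilon$. So $a(\sX)$ lies in the interior of the convex set $\{\psi<\infty\}$. Consequently $a(s_n)\to a(s)$ implies $k(\cdot|s_n)\to k(\cdot|s)$ in $L^1$, and by (R1) the map $a$ is a topological embedding.

By (R3), $a$ and $b$ are $C^2$ on an open set of full measure. Let $\sX_1$ be the part of this set where the derivative $a'$ is injective. It is open, and it is dense by the constant rank theorem, since $a$ is injective. Moreover,
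\begin{equation}\label{eq:span}
\text{the ranges of } b'(t),\ t\in\sX_1,\ \text{span } \bR^q.
\end{equation}
Indeed, if $z$ is orthogonal to these ranges, then the locally Lipschitz function $z\cdot b$ has derivative zero almost everywhere. It is therefore constant, and $z=0$.

For $t_0\in\sX_1$ put $\vartheta(t_0)=\nabla\psi(a(t_0))\in\Theta$. Up to an additive constant, $\phi-\vartheta(t_0)\cdot a$ satisfies the assumptions on $J$ in Lemma \ref{lem:laplace}, because $\psi$ is strictly convex and $a$ is an embedding. Its Hessian at $t_0$ is
\[
H(t_0)=a'(t_0)^\top\,\nabla^2\psi(a(t_0))\,a'(t_0).
\]

\subsubsection*{Loaded trees}

An \emph{ordinary load} at a node $u$ has an integer multiplicity $m\ge1$, a parameter $\vartheta\in\Theta$, and the weight
\[
\exp\big(m(\vartheta\cdot a(X_u)-\phi(X_u))\big).
\]
Up to a constant factor, this is the likelihood of $m$ observed children of $u$ whose values of $b$ have mean $\vartheta$. A \emph{loaded tree} $T$ is a tree, possibly a single node, with finitely many loads. A node may carry several. We write $\theta$ for the vector of all parameters and $F_\theta$ for the product of all weights. With $\bE_s$ the expectation given $X_o=s$, put
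\[
\ell_T(s;\theta)=\log\bE_s[F_\theta],\qquad (\sE^\theta_uf)(s)=\frac{\bE_s[f(X_u)F_\theta]}{\bE_s[F_\theta]}.
\]
By Lemma \ref{lem:exp}, $F_\theta$ is bounded, locally uniformly in $\theta$. Hence $\ell_T$ is jointly continuous and is analytic in $\theta$. Its gradient in the parameter of an ordinary load at $u$ is $m\,\sE_u^\theta a$.

Let $W$ be the span of the constants and all differences $\ell_T(\cdot;\theta)-\ell_T(\cdot;\theta')$.

\begin{lemma}\label{lem:W}
The space $W$ is finite-dimensional, contains the components of $a$, and consists of continuous functions that are $C^1$ on $\sX_1$.
\end{lemma}

\begin{proof}
Suppose first that all multiplicities are at least $q$. Delete the subtrees without loads, and replace each load of multiplicity $m$ by $m$ observed children. By \eqref{eq:span}, the mean of $b$ over these children is a submersion at some point. So the parameters $\theta$ that arise from observations contain a non-empty open set. By \eqref{eq:inV} and Lemma \ref{lem:space}(a),(b), all first derivatives of $\ell_T$ in $\theta$ lie in $V$. Lemma \ref{lem:space}(c), with $Y=F=F_\theta$ and $Z$ a component of $a(X_u)$, extends this to all multiplicities. Integrating in $\theta$ gives $W\subset V$.

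A load at the root shows that $W$ contains the components of $a$. Finally, $e^{\ell_T}$ is a product of the weights at the root and of factors $e^{-\psi(a(s))}\int e^{a(s)\cdot b}\,h\,g$ with $g$ positive and bounded. It is therefore an analytic function of $a(s)$.
\end{proof}

Extend $a$ to a map $\tau\colon\sX\to\bR^r$ with $\tau(s_*)=0$ such that $1,\tau_1,\dots,\tau_r$ is a basis of $W$. Then $\tau$ is an embedding. For $f=c+w\cdot\tau\in W$ and $v\in\bR^r$ we write $\langle f,v\rangle=w\cdot v$.

We need loads whose parameter can move in every direction of $W$. Gluing adds the functions $\ell_T$, so there is a loaded tree $T_*$ whose first derivatives at some $\theta_*$ span $W$ modulo constants. Put $\lambda=\ell_{T_*}(\cdot;\theta_*)$. By the submersion theorem, for every small $w\in\bR^r$ the function $\lambda+w\cdot\tau$ equals some $\ell_{T_*}(\cdot;\theta)$ up to a constant. Thus $0$ belongs to the open convex set
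\[
\Omega=\operatorname{int}\{w\in\bR^r:\lambda+w\cdot\tau\text{ is bounded above}\}.
\]
A \emph{full load} at $u$ has a parameter $w\in\Omega$ and the weight $\exp(\lambda(X_u)+w\cdot\tau(X_u))$, which is bounded locally uniformly in $w$. From now on loaded trees may also carry full loads. For small $w$, a full load has the same effect as a copy of $T_*$ attached at $u$. By Lemma \ref{lem:space}(b), every loaded tree therefore satisfies
\begin{equation}\label{eq:affine}
\ell_T(s;\theta)=\chi_T(s)+c_T(\theta)+B_T(\theta)\cdot\tau(s),
\end{equation}
with $c_T$ and $B_T$ analytic. Differentiating in $w$ shows that
\begin{equation}\label{eq:invariant}
\sE_u^\theta W\subset W\quad\text{whenever $u$ carries a full load.}
\end{equation}

\subsubsection*{Hiding one observation}

A \emph{probe} is a loaded tree with a node $u\neq o$ that carries a full load and a distinguished ordinary load of multiplicity $2$.

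\begin{lemma}\label{lem:probes}
The constants and the components of $\sE_u^\theta a$, taken over all probes and parameters, span $W$.
\end{lemma}

\begin{proof}
Let $W'\subset W$ be their span. Take any loaded tree with an ordinary load at $u\neq o$. Let $Y$ be the product of the weights of a full load and an ordinary load of multiplicity $2$ at $u$. For $j\geq1$, $F_\theta Y^j$ is the weight of a probe. By Lemma \ref{lem:space}(c), the components of $\sE_u^\theta a$ for the original tree lie in $W'$.

It remains to treat loads at the root, that is, to show that $W'$ contains the components of $a$. Take a single edge with an ordinary load of multiplicity $m$ at the child. By the first part, differences of its functions $\ell_T$ lie in $W'$. For the parameter $\vartheta(t_0)$, \eqref{eq:L1} shows that $\ell_T(s)-\ell_T(s_*)\to a(s)\cdot b(t_0)-\phi(s)$ as $m\to\infty$. Hence $a\cdot(b(t_0)-b(t_1))\in W'$ for $t_0,t_1\in\sX_1$, and the vectors $b(t_0)-b(t_1)$ span $\bR^q$.
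\end{proof}

\begin{lemma}\label{lem:hide}
Fix a probe and $v\in\bR^r$, and put $z(\theta)=\langle\sE_u^\theta a,v\rangle\in\bR^q$.
\begin{itemize}
\item[(a)] Suppose that $v=\lim\tau(s_n)/|\tau(s_n)|$ for a sequence with $|\tau(s_n)|\to\infty$. Then there is a positive definite matrix $S$ such that $z(\theta)^\top Sz(\theta)$ does not depend on $\theta$.
\item[(b)] Let $W_v$ be the set of $f\in W$ such that $\langle\sE_{u'}^{\theta'}f,v\rangle=0$ for every loaded tree, every parameter $\theta'$ and every node $u'\ne o$ with a full load. If $z$ is not identically zero, then there is a $C^1$ curve in $\sX$, with non-zero velocity, along which every $f\in W_v$ is constant.
\end{itemize}
\end{lemma}

\begin{proof}
Let $T$ be the probe and $\vartheta$ the parameter of its distinguished load. Lower the multiplicity of this load to $1$ and give $u$ a new child $u'$. By \eqref{eq:expform}, the unnormalised weighted density of $X_{u'}$ given $X_o=s$ is $h(t)\exp\ell_T(s;\theta^t)$. Here $\theta^t$ is obtained from $\theta$ by replacing $\vartheta$ with $(\vartheta+b(t))/2\in\Theta$. By \eqref{eq:affine}, this density equals
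\[
e^{\chi_T(s)}\,\pi(t)\,e^{g_s(t)},\qquad \pi(t)=h(t)e^{c_T(\theta^t)},\qquad g_s(t)=B_T(\theta^t)\cdot\tau(s).
\]
It is integrable for every $s$, and $g_{s_*}=0$. For $t\in\sX_1$ the gradient $\nabla g_s(t)$ is a linear function of $\tau(s)$. Since $\nabla_\vartheta\ell_T=2\,\sE_u^\theta a$, the value of this linear function at $v$ is $b'(t)^\top z(\theta^t)$.

(a) Put an ordinary load with multiplicity $m$ and parameter $\vartheta(t_0)$ at $u'$. The function $\ell$ of the resulting tree is $\chi_T(s)+\log\pi_m(e^{g_s})$ up to a constant. Take two parameters $\theta,\tilde\theta$, with corresponding functions $g_s,\tilde g_s$. By \eqref{eq:affine}, the difference of the two functions $\ell$ lies in $W$. The term $\pi_m^U(g_s)$ in \eqref{eq:L1} is linear in $\tau(s)$ and so also lies in $W$. Multiplying by $m$ and letting $m\to\infty$, we find that
\[
s\mapsto \nabla g_s^\top H(t_0)^{-1}\nabla g_s-\nabla\tilde g_s^\top H(t_0)^{-1}\nabla\tilde g_s
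\]
lies in $W$. This function is a quadratic form in $\tau(s)$, but as an element of $W$ it is $O(1+|\tau(s)|)$. Dividing by $|\tau(s_n)|^2$ shows that the quadratic form vanishes at $v$. Hence
\[
z(\theta^{t_0})^\top S(t_0)\,z(\theta^{t_0}),\qquad S(t_0)=b'(t_0)H(t_0)^{-1}b'(t_0)^\top,
\]
does not depend on $\theta$. The points $\theta^{t_0}$ fill an open set, so $z^\top S(t_0)z$ is constant by analyticity. By \eqref{eq:span}, a finite sum of matrices $S(t_0)$ is positive definite.

(b) Put the same ordinary load at $u'$, together with a full load with parameter $0$. This multiplies $\pi$ by $e^\lambda$, and $|f|e^\lambda$ is bounded for $f\in W$. By \eqref{eq:L2},
\[
m\big((\sE_{u'}f)(s)-(\sE_{u'}f)(s_*)\big)\longrightarrow \nabla f(t_0)^\top H(t_0)^{-1}\nabla g_s(t_0)
\]
for every $s$. The left side lies in $W$ by \eqref{eq:invariant}, so we may apply $\langle\cdot,v\rangle$ and pass to the limit. For $f\in W_v$ this shows that the derivative of $f$ vanishes along the continuous vector field
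\[
\xi(t)=H(t)^{-1}b'(t)^\top z(\theta^t),\qquad t\in\sX_1 .
\]
By \eqref{eq:span} there is a $t_0$ for which $b'(t_0)^\top z$ is not identically zero. By analyticity we can then choose $\theta$ with $\xi(t_0)\ne0$. A short integral curve of $\xi$ through $t_0$ exists by Peano's theorem and has the required property.
\end{proof}

\subsection{Conditions in terms of convexity}\label{sec:convex}

Let $C=\tau(\sX)$, let $\overline C$ be its closure and $\widehat C$ its closed convex hull. Since $\tau$ embeds a locally compact space, $C$ is open in $\overline C$. Define the subspaces
\[
L=\{v:\overline C+\bR v=\overline C\},\qquad \widehat L=\{v:\widehat C+\bR v=\widehat C\}.
\]
Then $L\subset\widehat L$. As $\widehat C$ is the intersection of the closed half-spaces containing $C$,
\begin{equation}\label{eq:lineality}
v\in\widehat L\iff\langle f,v\rangle=0\ \text{ for every $f\in W$ that is bounded below.}
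\end{equation}

\begin{lemma}\label{lem:shift}
Consider a single edge $o\to u$ with fixed loads and parameters at $u$, at least one load being full. Let $\nu_\eta$ be the normalised weighted law of $\tau(X_u)$ given $\tau(X_o)=\eta$. There is a linear map $M\colon\widehat L\to\bR^r$ with $\langle f,Mv\rangle=\langle\sE_uf,v\rangle$ for $f\in W$, and with the following property. If $0\neq v\in\widehat L$ and $\eta,\eta+v\in C$, then $\nu_{\eta+v}$ is the translate of $\nu_\eta$ by $Mv$, and
\[
Mv\neq0,\qquad \overline C+Mv=\overline C.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:affine}, the cumulant generating function of $\nu_\eta$ has the form $c(w)+B(w)\cdot\eta$ on a fixed ball around $w=0$, with $B(0)=0$. It is convex in $w$ for every $\eta\in C$, and hence for every $\eta\in\widehat C$. For $v\in\widehat L$ it follows that $B(w)\cdot v$ is both convex and concave. So it equals $w\cdot Mv$ for a linear map $M$. This gives the translation property, and differentiating at $w=0$ gives the formula for $M$. Both measures have support $\overline C$, because $k$ and the weights are positive. They are different by (R1) and the injectivity of $\tau$.
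\end{proof}

Let $n=\dim L$. Let $\rho$ be the composition of $\tau$ with a linear map $\bR^r\to\bR^{r-n}$ whose kernel is $L$.

\begin{proposition}\label{prop:split}
There is a map $\gamma\colon\sX\to\bR^n$ such that $(\gamma,\rho)$ is an invertible linear image of $\tau$ and the following hold.
\begin{itemize}
\item[(a)] For $t\sim k(\cdot|s)$, the vectors $\gamma(t)$ and $\rho(t)$ are independent. The first satisfies \eqref{eq:gauss} with $A$ invertible and $\Sigma$ positive definite. The law of the second depends only on $\rho(s)$.
\item[(b)] The logarithm of the weight of any load is, almost everywhere, a polynomial of degree at most two in $\gamma$ plus a function of $\rho$.
\item[(c)] If $u\ne o$ carries a full load, then $\sE^\theta_u$ preserves both $W_\gamma=\operatorname{span}(1,\gamma)$ and $W_\rho=\operatorname{span}(1,\rho)$.
\end{itemize}
\end{proposition}

\begin{proof}
We may assume $n\geq1$. We identify $\sX$ with $C$ and append zeros to $b$, so that $a(s)\cdot b(t)=\tau(s)\cdot b(t)$. In the setting of Lemma \ref{lem:shift}, $\nu_\eta$ is then proportional to $e^{\eta\cdot b}\nu_0$. For $\eta\in C$ and small $l\in L$ we have $\eta+l\in C$. By that lemma, $M$ maps $L$ injectively into $L$, and hence onto $L$.

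\medskip\noindent\textit{The map $b$ is affine along $L$.}
Choose a basis of $\bR^r$ in $C$. For $\eta$ in this basis and small $l\in L$, translation by $Ml$ carries the pair $(\nu_0,\nu_\eta)$ to $(\nu_l,\nu_{\eta+l})$. In both pairs the density of the second measure with respect to the first is proportional to $e^{\eta\cdot b}$. So $b(\zeta+Ml)-b(\zeta)$ is almost everywhere constant in $\zeta$. By iteration, every translation by $l\in L$ preserves the null sets of $\nu_0$ and satisfies
\[
b(\zeta+l)=b(\zeta)+\Gamma(l)
\]
almost everywhere. By continuity this holds whenever $\zeta,\zeta+l\in C$. The map $\Gamma$ is additive and continuous at $0$, so it is linear.

\medskip\noindent\textit{A Gaussian statistic.}
Let $l_1,\dots,l_n$ be a basis of $L$. Put $l(\alpha)=\sum_i\alpha_il_i$, $y=(l_i\cdot b)_i$ and $Q=(l_i\cdot\Gamma l_j)_{i,j}$. Translation by $l(\alpha)$ fixes $\rho$ and adds $Q\alpha$ to $y$. For small $\alpha$, tilting $\nu_0$ by $e^{\alpha\cdot y}$ gives $\nu_{l(\alpha)}$, the translate of $\nu_0$ by $Ml(\alpha)$. This tilt leaves the law of $\rho$ unchanged, so $y$ and $\rho$ are independent under $\nu_0$. It changes the mean of $y$ linearly in $\alpha$, so $y$ is Gaussian. The covariance of $y$ is $Q$ times the matrix of $M|_L$. It is non-degenerate, since $\nu_{l(\alpha)}\ne\nu_0$ for small $\alpha\neq0$. Hence $Q$ is invertible.

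Put $\Pi=(\Gamma l_1,\dots,\Gamma l_n)\,Q^{-1}$ and $\gamma=\Pi^\top\tau$. Then $\Pi^\top l(\alpha)=\alpha$, so $(\gamma,\rho)$ is an invertible linear image of $\tau$. The functions $b-\Pi y$ and $y-Q\gamma$ are invariant under $L$, and the first takes values orthogonal to $L$. Thus
\begin{equation}\label{eq:bsplit}
b=\Pi y+b_1(\rho),\qquad b_1\perp L,\qquad y=Q\gamma+y_1(\rho).
\end{equation}
In particular, $(y,\rho)$ determines the state.

\medskip\noindent\textit{Removing the loads.}
The statistic $y$ does not depend on the loads. Apply the previous step to the three weights $e^\lambda$, $e^{2\lambda}$ and $e^{\lambda+\vartheta\cdot a-\phi}$. For each of them, $y$ is non-degenerate Gaussian and independent of $\rho$ under $\nu_0$. Taking ratios of these product measures, we find that, almost everywhere,
\begin{equation}\label{eq:loadsplit}
\text{$\lambda$ and $\vartheta\cdot a-\phi$ are polynomials of degree at most two in $y$ plus functions of $\rho$.}
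\end{equation}
Dividing the first measure by $e^\lambda$ shows that under $h$, too, $y$ is independent of $\rho$ and has a non-degenerate Gaussian law $\cN(y_0,\Sigma_0)$. By \eqref{eq:bsplit},
\[
\tau(s)\cdot b(t)=\gamma(s)\cdot y(t)+\tau(s)\cdot b_1(\rho(t)),
\]
and the last term depends on $s$ only through $\rho(s)$. So under $k(\cdot|s)$ the vectors $y$ and $\rho$ are independent, $y\sim\cN(y_0+\Sigma_0\gamma(s),\Sigma_0)$, and the law of $\rho$ depends only on $\rho(s)$. Moreover,
\begin{equation}\label{eq:phisplit}
\phi=y_0\cdot\gamma+\tfrac12\gamma^\top\Sigma_0\gamma+\phi_1(\rho).
\end{equation}

Since $a$ is linear in $(\gamma,\rho)$, equations \eqref{eq:loadsplit} and \eqref{eq:phisplit} give two expressions for $\vartheta\cdot a-\phi$. For almost every $\rho$ they agree as polynomials in $\gamma$, after substituting $y=Q\gamma+y_1(\rho)$. Comparing quadratic terms shows that the polynomial in $y$ has non-degenerate quadratic part. Comparing linear terms then shows that $y_1$ is almost everywhere constant. This proves (a), with $A=Q^{-1}\Sigma_0$, and (b).

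By (a) and (b), the values of $\gamma$ and of $\rho$ at the non-root nodes are independent under every weighted law. The former are Gaussian with mean affine in $\gamma(s)$, and the law of the latter depends only on $\rho(s)$. An element of $W$ that depends only on $\rho$ lies in $W_\rho$, because $C$ contains segments in all directions of $L$. With \eqref{eq:invariant}, this proves (c).
\end{proof}

\begin{proposition}\label{prop:rest}
We have $L=\bR^r$.
\end{proposition}

\begin{proof}
Suppose that $n<r$. In the coordinates $(\gamma,\rho)$ we have $\overline C=\bR^n\times\overline{\rho(\sX)}$. Let $K$ be the closed convex hull of $\rho(\sX)$, and let $L_0=\{v:\langle\gamma,v\rangle=0\}$, which is a complement of $L$. There are three cases.

\medskip\noindent\textit{Case 1: $K$ is bounded.}
Take a single edge $o\to u$ with one full load at $u$, and let $f\in W_\rho$. As $f$ is bounded, $Z_s(\zeta)=(\sE_ue^{\zeta f})(s)$ is an entire function of exponential type with $Z_s(0)=1$. For small real $\zeta$, \eqref{eq:invariant} shows that $s\mapsto Z_s'(\zeta)/Z_s(\zeta)$ lies in $W$. By \eqref{eq:interp},
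\[
Z_s'/Z_s=\sum_i g_i(s)\,Z_{s_i}'/Z_{s_i}
\]
as meromorphic functions. The residue of the left side at a given point is an integer, and it depends continuously on $s$. Since $\sX$ is connected, all $Z_s$ have the same zeros with the same multiplicities. Hadamard's factorisation theorem gives $Z_s(\zeta)=e^{\beta(s)\zeta}Z_{s_*}(\zeta)$. The weighted laws of $f(X_u)$ are therefore translates of each other. They have the same compact support, so they coincide.

By the Cram\'er--Wold theorem, the weighted law of $\rho(X_u)$ does not depend on $s$. By Proposition \ref{prop:split}(a),(b), neither does the law of $\rho$ under $k(\cdot|s)$. In every probe, $\sE_u^\theta$ thus maps $W_\rho$ to the constants, and so maps $W$ into $W_\gamma$. Lemma \ref{lem:probes} gives $W=W_\gamma$, contrary to $n<r$.

\medskip\noindent\textit{Case 2: $K$ is unbounded and contains no line.}
Choose a sequence $s_j$ with $\gamma(s_j)$ bounded, $|\rho(s_j)|\to\infty$ and $\tau(s_j)/|\tau(s_j)|\to v$. Then $v$ is a unit vector in $L_0$, and $\langle f,v\rangle=\lim f(s_j)/|\tau(s_j)|$ for $f\in W$. The recession cone of $K$ is pointed, so some linear function is strictly positive on its non-zero elements. Scaling it and adding a constant, we get $f_0=c_0+w_0\cdot\tau\in W_\rho$ with $f_0\ge|\rho|$.

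Take any probe with any parameter $\theta$. For $\sigma\geq0$, let $\theta_\sigma$ be obtained by subtracting $\sigma w_0$ from the parameter of a full load at $u$. This parameter stays in $\Omega$, because $f_0$ is bounded below. The weighted law of $X_u$ has full support, so
\[
(\sE_u^{\theta_\sigma}f_0)(s)\longrightarrow\inf f_0\qquad(\sigma\to\infty)
\]
for every $s$. The limit does not depend on $s$, and therefore $\langle\sE_u^{\theta_\sigma}f_0,v\rangle\to0$. Each $f\in W_\rho$ satisfies $|f|\le c(1+f_0)$ for some $c$, so that
\[
|\langle\sE_u^{\theta_\sigma}f,v\rangle|\le c\,\langle\sE_u^{\theta_\sigma}f_0,v\rangle\longrightarrow0 .
\]
For $f\in W_\gamma$ the left side is zero by Proposition \ref{prop:split}(c). Hence $z(\theta_\sigma)\to0$, in the notation of Lemma \ref{lem:hide}. By part (a) of that lemma, $z^\top Sz$ is constant, so $z(\theta)=0$. This holds for every probe and parameter. Lemma \ref{lem:probes} gives $v=0$, a contradiction.

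\medskip\noindent\textit{Case 3: $K$ contains a line.}
Then there is a non-zero $v\in\widehat L\cap L_0$. By Lemma \ref{lem:probes}, there is a probe for which $z$ is not identically zero. The set $W_v$ of Lemma \ref{lem:hide}(b) contains $W_\gamma$, by Proposition \ref{prop:split}(c). It also contains every $f\in W$ that is bounded below, because weighted expectations preserve lower bounds and $v$ satisfies \eqref{eq:lineality}. So there is a curve $s(\varepsilon)$ with non-zero velocity along which all these functions are constant. By \eqref{eq:lineality},
\[
v_\varepsilon=\tau(s(\varepsilon))-\tau(s(0))\in\widehat L\cap L_0,
\]
and $v_\varepsilon\ne0$ for small $\varepsilon\neq0$.

By Lemma \ref{lem:shift}, translation by $Mv_\varepsilon$ preserves $\overline C$. These vectors are non-zero and tend to zero. They lie in $L_0$, since $\langle\gamma,Mv_\varepsilon\rangle=\langle\sE_u\gamma,v_\varepsilon\rangle=0$. The vectors in $L_0$ whose translations preserve $\overline C$ thus form a closed subgroup that is not discrete. Such a subgroup contains a line, which contradicts $L\cap L_0=\{0\}$.
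\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
$(i)\Rightarrow(ii)$ Use a complete inversion in which the root is the first latent node.

$(ii)\Rightarrow(iii)$ By Proposition \ref{prop:rest}, $\overline C=\bR^r$. So $C$ is an open subset of $\bR^r$ that is homeomorphic to $\sX$, and $r=d$. Proposition \ref{prop:split}(a) now gives \eqref{eq:gauss}.

$(iii)\Rightarrow(i)$ Since $\gamma$ is injective, $k(t|s)$ is the Gaussian density of \eqref{eq:gauss} at $\gamma(t)$ times a positive continuous function $h_0(t)$, and $\gamma$ maps $h_0(t)\,dt$ to Lebesgue measure. Let $O$ contain the leaves, and suppose first that $o,u\notin O$ are distinct. Integrating out the other nodes shows that the conditional density of $(X_o,X_u)$ given $x_O$ is proportional to
\[
p(s)\,h_0(t)\exp\big(-\mathcal Q(\gamma(s),\gamma(t))+\omega(x_O)\cdot(\gamma(s),\gamma(t))\big).
\]
Here $\omega(x_O)\in\bR^{2d}$ is affine in the observed values of $\gamma$, and the quadratic form $\mathcal Q$ does not depend on $x_O$. It is positive definite, because $A$ is invertible and every latent node has a leaf below it. Hence the conditional density of $X_u$ given $X_O$ is a kernel of width at most $2d$. If $u=o$ or $o\in O$, the same computation gives width at most $d$.

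Given an inversion $G'$, order its nodes topologically with the leaves of $G$ first, and let $O$ be the set of predecessors of $u$. The kernel just found does not depend on the predecessors that are not parents in $G'$. This holds almost everywhere because $G'$ is an inversion, and everywhere by continuity. Fixing those arguments gives the required kernel.
\end{proof}

\begin{corollary}\label{cor:examples}
Let $k$ be regular.
\begin{itemize}
\item[(a)] If $\sX$ is compact, for example a circle, a sphere or a rotation group, then neither goal can be achieved.
\item[(b)] If $\sX=\bR^d$ and $k(\cdot|s)=\cN(f(s),\Sigma(s))$, then the goals can be achieved if and only if $f$ is affine and $\Sigma$ is constant.
\end{itemize}
\end{corollary}

\begin{proof}
(a) No non-empty open subset of $\bR^d$ is compact. (b) If \eqref{eq:gauss} holds, the components of $\gamma$ are linear combinations of constants and functions $\log k(\cdot|s)-\log k(\cdot|s')$. They are thus polynomials of degree at most two. A polynomial of degree exactly two in a non-degenerate Gaussian vector has an infinite exponential moment, so it is not Gaussian. Hence $\gamma$ is affine, which gives the stated form. Conversely, an affine $f$ is invertible by (R1) when $\Sigma$ is constant.
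\end{proof}

\begin{remark}
The width is used only to find two antipodal observations with the same posterior. By compactness of the sphere, the existence of such a pair is preserved under locally uniform limits of kernels. Theorem \ref{thm:main} therefore remains true if the kernels in Goal II need only be locally uniform limits of kernels of width at most $D$.
\end{remark}

\begin{remark}
Connectedness is needed, since on a finite state space every kernel has bounded width. Some form of identifiability is needed as well. On $\bR^2$, let the coordinates of the child be independent, with laws $\cN(\tanh s_2,1)$ and $\cN(0,1)$. A hidden child then passes on no information about its parent, and Goal II holds with $D=1$.
\end{remark}

\subsection{Choosing the recognition graph}

Goal I concerns all inversions. One might try to avoid its consequences by choosing a favourable graph for each tree. We say that \emph{mixtures of $k$ are identifiable} if $\pi\mapsto\int k(\cdot|s)\pi(s)\,ds$ is injective on probability densities. By uniqueness of Laplace and Fourier transforms, this holds in the introductory example and for $\cN(f(s),\Sigma)$ with $f$ injective.

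\begin{theorem}\label{thm:graph}
Let $k$ be regular with identifiable mixtures. Suppose there is a $D$ such that every tree has some recognition graph over which its posterior factorises with kernels of width at most $D$. Then $k$ is linear Gaussian in some coordinates.
\end{theorem}

\begin{proof}
Trees of depth one have a single latent node and are closed under gluing. Proposition \ref{prop:kpd} applies to them and gives \eqref{eq:expform}. After this point, the proof of Theorem \ref{thm:main} used Goal II only to show that $W$ is finite-dimensional.

Consider trees with ordinary loads of multiplicity at least $q$, each load being replaced by observed children. Call an observation \emph{good} if the map from observations to $\theta$ is a $C^1$ submersion near it. Let $V'$ be spanned by the constants and the first derivatives of the functions $\ell_T$ at parameters of good observations. If $V'$ is finite-dimensional, the proof of Lemma \ref{lem:W} gives $W\subset V'$, and we are done.

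Otherwise, glue $D+1$ such trees with derivatives that are independent modulo constants. This gives a tree and a continuous family of good observations, indexed by a small ball in $\bR^{D+1}$, whose likelihoods for the root are pairwise non-proportional. Glue two copies of this tree, and take the recognition graph provided by the assumption. Some latent node $u$ has only leaves as parents in this graph. Its kernel is a version of the conditional density of $X_u$ given all leaves.

We may assume that $u$ is the root or lies in the second copy. Fix a good observation there, and vary the observation of the first copy over the ball. Start from $p$ times the likelihood of the first copy. The posterior of $X_u$ is obtained by moving down the path to $u$, alternately multiplying by fixed bounded positive functions and mixing with $k$. Both operations are injective on densities up to normalisation, so these posteriors are pairwise different. Near these observations the posterior is continuous in $L^1$, and hence it equals the recognition kernel of $u$. The map $\omega$ of this kernel is therefore injective on a ball in $\bR^{D+1}$. This contradicts the Borsuk--Ulam theorem.
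\end{proof}

\subsection{Enlarging the set of possible kernel functions}

Now let $R$ be any set of kernels, with any numbers of parents. An \emph{$R$-network} is a network whose kernels belong to $R$. A single regular kernel in $R$ constrains all the others, which need not be identifiable or differentiable.

\begin{theorem}\label{thm:class}
Let $R$ contain $p$ and a regular kernel $k$. Suppose there is a $D$ such that the posterior of every $R$-network factorises over every inversion with kernels of width at most $D$. Let $\gamma$ be the coordinates given by Theorem \ref{thm:main}. Then every $\kappa\in R$ has the form
\[
\kappa(t|s_1,\dots,s_n)=h_\kappa(t)\exp\Big(\gamma(t)^\top\sum_{i=1}^nB_i\gamma(s_i)-\mathcal Q\big(\gamma(s_1),\dots,\gamma(s_n)\big)\Big),
\]
with $\mathcal Q$ a polynomial of degree at most two. With $B=(B_1,\dots,B_n)$, the sufficient statistic $B^\top\gamma(t)$ is Gaussian, with constant covariance and with mean affine in the $\gamma(s_i)$. If $B$ has rank $d$, the same holds for $\gamma(t)$. For $d=1$ this applies to every kernel that depends on its parents.
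\end{theorem}

\begin{proof}
Identify $\sX$ with the dense open set $\gamma(\sX)\subset\bR^d$. After an affine change of coordinates, $0\in\sX$ and $A^\top\Sigma^{-1}A=I$. Observing $m$ children of $u$ through $k$ then gives a likelihood proportional to $e^{-m|X_u-z|^2/2}$, where $z$ ranges over a dense subset of $\bR^d$. Complete inversions show that Proposition \ref{prop:kpd} applies to the family of all experiments built from $R$. Let $E$ be such an experiment for which $p_E$ is positive and continuous.

\medskip\noindent\textit{The log-likelihood is quadratic.}
If $p_E$ does not depend on $s$ this is clear. Otherwise \eqref{eq:inV} gives a minimal representation of $p_E$ as in \eqref{eq:expform}, with functions $a_E,b_E,\phi_E$ and a set $\Theta_E$. For large $m$, the means $\vartheta$ of $m$ values of $b_E$ include an affinely spanning subset of $\Theta_E$. For these means, $F=\exp(m(\vartheta\cdot a_E-\phi_E))$ is bounded by Lemma \ref{lem:exp}.

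Glue $m$ copies of $E$. Using $k$, give their common root one more observed child and a parent, which becomes the new root. Up to a function of the new root state $s'$ and a function of the observations, the log-likelihood is $\Psi(\Sigma^{-1}As'+z)$. Here $\Psi$ is the cumulant generating function of the law proportional to $F$ times a fixed Gaussian density. By \eqref{eq:inV} and continuity, the differences of translates of $\Psi$ span a finite-dimensional space. The restriction $g$ of $\Psi$ to a line through $0$ therefore satisfies a linear differential equation with constant coefficients, and extends to an entire function. Since $F$ is bounded,
\[
\operatorname{Re}g(\zeta)\le g(\operatorname{Re}\zeta)\le c(1+|\zeta|^2).
\]
By the Borel--Carath\'eodory inequality, $g$ is a polynomial of degree at most two. So the law is Gaussian and $\log F$ is quadratic. Varying $\vartheta$ shows the same for $a_E$ and $\phi_E$. Hence
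\begin{equation}\label{eq:quad}
p_E(x|s)=p_E(x|0)\exp\big(\beta(x)\cdot s-\tfrac12s^\top P(x)s\big),
\end{equation}
with $\beta$ and the symmetric matrix $P$ continuous.

\medskip\noindent\textit{The matrix $P$ is constant.}
Hide the nodes in $O$ and give each of them $m$ observed children through $k$. The new experiment has a positive continuous likelihood, proportional to
\[
I_m(z,s)=\int p_E(x|s)\,e^{-m|x-z|^2/2}\,dx.
\]
So \eqref{eq:quad} applies to it, with coefficients $\beta_m(z)$ and $P_m(z)$ that extend continuously to all $z$. Restricting the integral to a small neighbourhood of any $x$ and letting $|s|\to\infty$ shows that $P(x)-P_m(z)$ is positive semidefinite. For $z\in\sX^O$ the ratio $I_m(z,s)/I_m(z,0)$ tends to $p_E(z|s)/p_E(z|0)$ as $m\to\infty$. Thus $\beta_m(z)\to\beta(z)$ and $P_m(z)\to P(z)$. It follows that $P(x)-P(z)$ is positive semidefinite for all $x$ and $z$, so $P$ is constant.

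\medskip\noindent\textit{The vector $\beta$ is affine.}
The last step also applies to the new experiment, so $P_m$ is constant. The function $\log I_m(z,s)+m|z|^2/2$ is convex in $z$ for every $s$ in a dense subset of $\bR^d$. Letting $s\to\infty$ in opposite directions shows that $\beta_m$ is affine. So is its limit $\beta$.

\medskip
Now let $\kappa\in R$. Take the network with $n$ roots, each with prior $p$, and one common child with kernel $\kappa$. Distinguish the $i$th root and let $O$ consist of all other nodes. By the three steps, replacing $s_i=0$ by a general $s_i$ changes $\log\kappa$ by $\beta\cdot s_i-\frac12s_i^\top Ps_i$, where $\beta$ is jointly affine in $t$ and the other parents. Doing this for $i=1,\dots,n$ in turn gives the stated form, with $h_\kappa=\kappa(\cdot|0,\dots,0)$. By normalisation, $\mathcal Q$ is the cumulant generating function of $B^\top t$ under $h_\kappa$ near $0$. So this vector is Gaussian, and exponential tilting shifts its mean linearly and leaves its covariance unchanged.
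\end{proof}

\section*{Conclusion}

We have determined the regular kernels for which a correct recognition graph can always be equipped with exact encoders of bounded width. They are the linear Gaussian kernels, up to a change of coordinates. For every other regular kernel and every $D$, there is a tree on which no continuous encoder with $D$ outputs represents the posterior of the root, whatever variational family it uses.

\subsection*{Further study directions}

The proof uses trees of unbounded depth and branching, and it gives no rate at which the width grows. It would be interesting to know whether trees of a fixed depth suffice, and whether the growth is always linear, as in the introductory example. The case of binary trees is also left open. Finally, one may ask whether, without identifiability, the part of the state that influences arbitrarily distant descendants must still be linear Gaussian.

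\end{document}
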